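# Consensusability of Undirected Networks With Heterogeneous Time-Varying Delays: A Signed Laplacian Criterion Tight up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average consensus of $n$ single integrators is studied on a fixed, weighted, undirected network in which each link delays its relative measurement equally at both ends. Every link has its own delay bound, finite or infinite. The delays may vary arbitrarily fast, provided that old data are eventually discarded. The positive-weight links are assumed connected, and negative-weight links are treated as having no delay bound. We define one signed Laplacian for each time scale, in which the slower links are antagonistic with a penalty factor $\kappa$. Positive semi-definiteness of these matrices with $\kappa=1/(2\pi)$ is necessary for consensus under all admissible delays. With $\kappa=C\ln^2 n$, for a universal constant $C$, it is sufficient. If the bounds occupy a bounded number of dyadic scales, then $\kappa=O(\ln n)$ suffices, and this order is optimal. The proof rests on a structure theorem: a tolerable slow link is either bypassed by faster links or anchored at both ends. For switching networks made of arbitrarily delayed links and a uniformly connected undelayed part, the worst-case critical factor is exactly $n-1$.

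## I. Introduction

The links of a multi-agent system seldom have comparable latencies. Wired links may be almost instantaneous, wireless links jitter, and some links deliver data of arbitrary age. Usually one knows only a bound $h_e\in[0,\infty]$ for each link $e$. The basic question is which networks reach average consensus for every delay history that respects these bounds. The available analytical results fall into three groups.

1) *One bound for all links.* Let $\lambda_{\max}$ be the largest Laplacian eigenvalue. The exact threshold is $\pi/(2\lambda_{\max})$ for constant delays, identical [2] or not [3], and $3/(2\lambda_{\max})$ for a common time-varying delay [3]. Heterogeneous time-varying delays and asynchronous sampling are covered by sufficient conditions [3], [4]. These results require every link to be fast.

2) *No self-delays.* When each agent uses its own current state, much larger delays are tolerated [5], [6], but the average is generally lost.

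3) *Unbounded constant delays.* Song, Xue, Hou, Lu and Liu [1] give negative weights to the links whose delay exceeds $\pi/(2\lambda_{\max})$. They prove average consensus when the resulting signed Laplacian is positive semi-definite (PSD) with a simple zero eigenvalue. Their test is only sufficient, and its frequency-domain proof needs constant delays.

This paper starts from the idea of [1] and treats arbitrary link-wise bounds with time-varying delays. Its contributions are as follows.

First, we define a margin $\kappa^*$ through at most one signed Laplacian per link. For fixed undirected networks satisfying Assumption 1 below, we prove
$$\kappa^*\ge C\ln n\cdot\min\{\nu,\ln n\}\ \Longrightarrow\ \text{consensusability}\ \Longrightarrow\ \kappa^*\ge\frac1{2\pi},$$
where $\nu$ is the number of dyadic scales occupied by the bounds (Theorems 1 and 4). The constant $C$ depends on neither the topology, the weights nor the bounds.

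Second, we identify the role of topology. Tolerable slow links always split into bypassed links and anchored links, with only constant losses (Theorem 2). The two kinds respond differently to worst-case forcing (Theorem 3), which is what makes the sufficiency proof work. Theorem 3 is a time-domain extension of the localization of electrical flows, due to Schild, Rao and Srivastava [7] and sharpened by Gurel-Gurevich, Nachmias and Sachdeva [8].

Third, we determine the limits of such tests. The factor $\ln n$ is unavoidable, even for periodic sampling (Theorem 6). For switching networks whose links are undelayed or arbitrarily delayed, with a uniformly connected undelayed part, the worst-case factor is exactly $n-1$ (Theorem 5).

Section II sets up the model. Section III introduces the signed Laplacians and proves necessity and the structure theorem. Section IV proves sufficiency. Section V gives examples, and Section VI concludes.

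## II. Problem formulation

### A. Basic notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semi-definite order, $\dagger$ for the Moore–Penrose inverse, and $\mathrm j=\sqrt{-1}$. Absolute values and $\le$ act entrywise. The vector $\mathbf 1_{\mathcal U}$ is the indicator of $\mathcal U$, $\mathbf 1_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes a universal constant that may change between occurrences.

Two elementary facts are used repeatedly. The spectral norm is monotone on nonnegative matrices. The norm of a block tridiagonal matrix is at most three times the largest norm of a block.

### B. Graph notations

The network has nodes $\mathcal V=\{1,\dots,n\}$, $n\ge3$, and undirected links $\mathcal E$. A link $e=(i,j)$ has a weight $a_e\ne0$, a delay bound $h_e\in[0,\infty]$, and vectors
$$b_e=\mathbf 1_i-\mathbf 1_j,\qquad \beta_e=\sqrt{|a_e|}\,b_e .$$
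For nonnegative link weights $c$, let $L(c)=\sum_ec_eb_eb_e^T$, and let $D(c)$ be its diagonal part. For $\mathcal S\subseteq\mathcal E$, the matrices $L_{\mathcal S}$ and $D_{\mathcal S}$ correspond to the weights $|a_e|$ on $\mathcal S$. The Laplacian of the positive-weight links is denoted by $L$.

**Assumption 1.** The positive-weight links form a connected graph on $\mathcal V$, and $h_e=\infty$ whenever $a_e<0$.

Let $\nu$ be the number of distinct values of $\lfloor\log_2h_e\rfloor\in\mathbb Z\cup\{\pm\infty\}$.

### C. Consensus with heterogeneous time-varying delays

We consider the protocol of [1] with time-varying delays:
$$\dot x(t)=-\sum_{e\in\mathcal E}a_eb_eb_e^Tx(t-\tau_e(t)),\qquad t\ge0. \tag{1}$$
The delays are *admissible* if they are measurable and finite-valued, $0\le\tau_e(t)\le h_e$, and $t-\tau_e(t)\to\infty$. Initial histories are bounded and continuous on $(-\infty,0]$. Picard iteration gives a unique solution, locally Lipschitz on $[0,\infty)$, and $\mathbf 1^Tx(t)$ is constant there.

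**Definition 1.** The network is *consensusable* if $x(t)\to\frac1n\mathbf 1\mathbf 1^Tx(0)$ for all admissible delays and all initial histories.

## III. Multi-scale signed Laplacian

### A. A necessary condition

Whether a link is slow depends on the time scale $T$ at which it is viewed. Let $L_{<T}$ and $L_{\ge T}$ denote $L_{\mathcal S}$ for the sets $\{e:h_e<T\}$ and $\{e:h_e\ge T\}$.

**Definition 2 (Multi-scale signed Laplacian).** For $\kappa>0$ and $T\in(0,\infty]$, put
$$\widehat L_\kappa(T)=\frac1{\kappa T}I+L_{<T}-\kappa L_{\ge T}.$$
The *margin* $\kappa^*$ is the supremum of those $\kappa$ for which $\widehat L_\kappa(T)\succeq0$ for all $T$. It is zero if there is no such $\kappa$.

The matrix decreases with $\kappa$, and it decreases with $T$ between consecutive bounds. Hence only the positive values among the $h_e$ need to be tested, and $\kappa^*$ can be found by bisection.

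**Theorem 1.** Under Assumption 1, suppose that (1) reaches average consensus for all admissible constant delays. Then
$$L_{\ge T}\preceq\sqrt2\Big(\frac{2\pi}TI+L_{<T}\Big)\quad\text{for all }T\in(0,\infty]. \tag{2}$$
In particular, $\kappa^*\ge1/(2\pi)$.

*Proof.* Fix a finite $T$ with $L_{\ge T}\ne0$. Put $F=L_{<T}$ and $\omega_0=2\pi/T$. Let $B$ have columns $\beta_e$ for $h_e\ge T$. The matrix $M(\omega)=B^T(\mathrm j\omega I+F)^{-1}B$ is complex symmetric and tends to zero as $\omega\to\infty$.

Suppose that $\|M(\omega_0)\|\ge1$. Then $\|M(\omega)\|=1$ for some $\omega\ge\omega_0$. The Takagi factorization gives $u\ne0$ with $M(\omega)u=\bar u$; this use of reciprocity is known in robust control [9]. For $h_e\ge T$, choose $\tau_e\in[0,2\pi/\omega]\subseteq[0,T]$ such that
$$u_e=-\operatorname{sgn}(a_e)\,\mathrm e^{-\mathrm j\omega\tau_e}\bar u_e,$$
and set the other delays to zero. Then $\operatorname{Re}[\mathrm e^{\mathrm j\omega t}(\mathrm j\omega I+F)^{-1}Bu]$ is a nonconstant periodic solution of (1), a contradiction.

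Thus $\|M(\omega_0)\|<1$. Since $(\lambda+\omega_0)^{-1}\le(\lambda+\omega_0)/(\lambda^2+\omega_0^2)$ for $\lambda\ge0$,
$$B^T(\omega_0I+F)^{-1}B\preceq\operatorname{Re}M(\omega_0)-\operatorname{Im}M(\omega_0)\preceq\sqrt2\,I.$$
This is equivalent to (2). The case $T=\infty$ follows by taking a limit. ∎

### B. Bypassed and anchored links

The right side of (2) combines two resources: the faster links and the inertia of the agents. The next theorem separates them.

**Theorem 2.** Let $F$ be a Laplacian with nonnegative weights, let $\omega,\gamma\ge0$, and suppose that $L_{\mathcal S}\preceq\gamma(\omega I+F)$. Then $\mathcal S$ has a partition $\mathcal B\cup\mathcal A$ with
$$L_{\mathcal B}\preceq4\gamma F,\qquad D_{\mathcal A}\preceq8\gamma(\omega I+F). \tag{3}$$
Conversely, (3) implies $L_{\mathcal S}\preceq20\gamma(\omega I+F)$.

*Proof.* The converse follows from $L_{\mathcal A}\preceq2D_{\mathcal A}$.

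For PSD matrices $X,Y$, put $\rho_{ij}=X_{ii}+X_{jj}-2X_{ij}$ and $\sigma_{ij}=Y_{ii}+Y_{jj}$. For $\theta\in[0,1]^{\mathcal S}$, define
$$\Psi(\theta,X,Y)=\sum_{e\in\mathcal S}|a_e|\big[(1-\theta_e)^2\rho_e+\theta_e^2\sigma_e\big]-\gamma\operatorname{tr}(FX)-\gamma\operatorname{tr}\big((\omega I+2F)Y\big).$$
We claim that $\min_\theta\Psi\le0$ for all $X,Y$. By continuity we may assume that every $Y_{ii}$ is positive. The minimum of each bracket is $\rho_e\sigma_e/(\rho_e+\sigma_e)$.

Consider the matrix
$$Z_{ij}=\frac{2Y_{ii}Y_{jj}}{\rho_{ij}+\sigma_{ij}}=2\int_0^\infty\big(Y_{ii}\mathrm e^{-uY_{ii}}\big)\big(Y_{jj}\mathrm e^{-uY_{jj}}\big)\mathrm e^{-u\rho_{ij}}\,du .$$
The $\rho_{ij}$ are squared Euclidean distances, so the Gaussian kernel $[\mathrm e^{-u\rho_{ij}}]$ is PSD [10]. Hence $Z\succeq0$. Also $Z_{ii}=Y_{ii}$, and for $b=\mathbf 1_i-\mathbf 1_j$,
$$b^TZb=\frac{\rho_{ij}\sigma_{ij}+(Y_{ii}-Y_{jj})^2}{\rho_{ij}+\sigma_{ij}}.$$
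Since $(Y_{ii}-Y_{jj})^2\le2\sigma_{ij}(\sqrt{Y_{ii}}-\sqrt{Y_{jj}})^2\le2\sigma_{ij}\,b^TYb$, we get
$$\frac{\rho_{ij}\sigma_{ij}}{\rho_{ij}+\sigma_{ij}}\le b^TZb\le b^TXb+2b^TYb .$$
Inserting these bounds into $\operatorname{tr}(L_{\mathcal S}Z)\le\gamma\operatorname{tr}((\omega I+F)Z)$ proves the claim.

The function $\Psi$ is convex in $\theta$ and linear in $(X,Y)$. The minimax theorem, applied on $\operatorname{tr}X+\operatorname{tr}Y\le1$, gives one $\theta$ with $\Psi\le0$ for all $X,Y$. Taking $Y=0$ and then $X=0$ gives, with weights restricted to $\mathcal S$,
$$L\big(|a|(1-\theta)^2\big)\preceq\gamma F,\qquad D\big(|a|\theta^2\big)\preceq\gamma(\omega I+2F).$$
Let $\mathcal B=\{e:\theta_e\le1/2\}$ and $\mathcal A=\mathcal S\setminus\mathcal B$. ∎

Theorems 1 and 2 give the following at once.

**Corollary 1.** Under the hypotheses of Theorem 1, for every $T$ the links with $h_e\ge T$ have a partition with $L_{\mathcal B}\preceq6L_{<T}$ and $D_{\mathcal A}\preceq12(2\pi T^{-1}I+L_{<T})$.

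Up to constants, there are therefore only two ways to tolerate slow links.

1. The *bypassed* links $\mathcal B$ are dominated by faster connections. This is the mechanism found in [1].
2. The *anchored* links $\mathcal A$ remain dominated even if each is cut and both loose ends are grounded. Each end reaches enough agents within time $T$ to absorb the input of the link. Such a link may be a bridge.

## IV. Consensus under time-varying delays

### A. Analysis based on effective resistance and entropy

In this subsection, $\omega\ge0$, $G=L+\omega I$, and $c,c'$ are nonnegative link weights with
$$L(c)\preceq G,\qquad L(c')\preceq G. \tag{4}$$
Let $r_e=b_e^TG^\dagger b_e$ be the effective resistance across $e$. Let $(\lambda_p,u_p)$ be the orthonormal eigenpairs of $G$ on $\mathbf 1^\perp$.

**Definition 3 (Peak gain matrix).** The matrix $N^\omega(c,c')$ has entries
$$\sqrt{c_ec'_f}\int_0^\infty\big|b_e^T\mathrm e^{-tG}b_f\big|\,dt .$$

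**Lemma 1.** We have $\sum_ec_er_e\le n$ and $\|G^\dagger b_e\|^2\le nr_e^2$. For $\Theta\ge1$, the entries of $N^\omega(c,c')$ with $\max\{r_e/r_f,r_f/r_e\}\ge\Theta$ form a matrix of norm at most $\sqrt{2n^3/\Theta}$.

*Proof.* The sum equals $\operatorname{tr}(G^\dagger L(c))\le n$. The potential $G^\dagger b_e$ has zero mean. By the maximum principle, its extremes are attained at the ends of $e$, where it differs by $r_e$. Its entries are therefore bounded by $r_e$ in absolute value.

The integral in Definition 3 is at most
$$\sum_p\frac{|u_p^Tb_e|\,|u_p^Tb_f|}{\lambda_p}\le\|G^\dagger b_e\|\,\|b_f\|\le\sqrt{2n}\,r_e,$$
and by symmetry it is at most $\sqrt{2n}\,r_f$. The entries in question are thus bounded by $\sqrt{2n/\Theta}\sqrt{c_er_e}\sqrt{c'_fr_f}$. This rank-one matrix has norm at most $n\sqrt{2n/\Theta}$. ∎

For $\delta>0$ and an integer $K\ge2$, define
$$\psi_k(\lambda)=\frac{(1+\delta\lambda)^{-k-1}}{1-(1+\delta\lambda)^{-K}},\qquad0\le k<K.$$

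**Lemma 2.** Let $\omega>0$, $\Lambda=\ln(10nK)$, and
$$\widehat N_{ef}=\sqrt{c_ec'_f}\ \delta\sum_{k=0}^{K-1}\big|b_e^T\psi_k(G)b_f\big| .$$
Then $\|\widehat N\|\le80\Lambda$. If $2D(c)\preceq G$, then $\|\widehat N\|\le\sqrt{80\Lambda}$.

*Proof.* We use the entropy of a semigroup whose speed measure is built from the test vectors. This is the method of [8], applied here to a directed space–time graph.

*Step 1: factorization.* On vectors $q=(q_k)_{k\in\mathbb Z_K}$ with layers $q_k\in\mathbb R^n$, define
$$(Hq)_k=Gq_k+(q_k-q_{k-1})/\delta .$$
The matrix $H$ has nonpositive off-diagonal entries, its row and column sums equal $\omega$, and $H+H^T\succ0$. Direct substitution shows that block $(k,l)$ of $H^{-1}$ is $\delta\psi_{k-l}(G)$, with the index taken modulo $K$.

Fix nonnegative unit vectors $w,w'$ indexed by links. Define a probability vector on $\mathcal V\times\mathbb Z_K$ by
$$\mu_{(i,k)}=\frac1{5K}\Big(\frac1n+\sum_{e\ni i}\big(w_e^2+w_e'^2\big)\Big).$$
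Put $M=\operatorname{diag}(\mu)$ and $P_s=\mathrm e^{-sM^{-1}H}M^{-1}$. Then $P_s\ge0$, $P_{2s}=P_sMP_s$ and $H^{-1}=2\int_0^\infty P_sMP_s\,ds$. The transpose $P_s^T$ has the same form with $H^T$ in place of $H$.

Let
$$\Phi(q)=K^{-1/2}\sum_{e,k}w_e\sqrt{c_e}\,|b_e^Tq_k|,$$
and define $\Phi'$ in the same way from $w',c'$. The triangle inequality gives
$$w^T\widehat Nw'\le2\int_0^\infty\sum_{v}\mu_v\,\Phi(P_s\mathbf 1_v)\,\Phi'(P_s^T\mathbf 1_v)\,ds, \tag{5}$$
where $v$ runs over $\mathcal V\times\mathbb Z_K$.

*Step 2: entropy bound.* Fix $v$ and put $q=P_s\mathbf 1_v$. Then $q\ge0$, $M\,dq/ds=-Hq$ and $\mu^Tq\le1$. Let $z=\sqrt{1+q}-1$ entrywise. For $e=(i,j)$,
$$b_e^Tq_k=\big(\sqrt{1+q_{ik}}+\sqrt{1+q_{jk}}\big)\,b_e^Tz_k .$$
The Cauchy–Schwarz inequality and (4) give
$$\Phi(q)^2\le10\,\mu^T(\mathbf 1+q)\sum_kz_k^TL(c)z_k\le20\sum_kz_k^TGz_k .$$

Let $\phi(u)=(1+u)\ln(1+u)$ and $E(s)=\mu^T\phi(q)\ge0$. Then $E(0)=(1+\mu_v)\ln(1+1/\mu_v)\le2\Lambda$, and
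$$-E'(s)=\sum_k\phi'(q_k)^TGq_k+\frac1\delta\sum_{i,k}\phi'(q_{ik})(q_{ik}-q_{i,k-1}).$$
By convexity, the last sum is at least $\sum_{i,k}[\phi(q_{ik})-\phi(q_{i,k-1})]=0$. For the first sum, use
$$(u-u')(\ln u-\ln u')\ge4\big(\sqrt u-\sqrt{u'}\big)^2$$
on the links of $L$, and $q_{ik}\phi'(q_{ik})\ge q_{ik}\ge z_{ik}^2$ on the term $\omega I$. This gives $-E'\ge\sum_kz_k^TGz_k$. Hence
$$\int_0^\infty\Phi(P_s\mathbf 1_v)^2\,ds\le40\Lambda .$$
The same holds for $\Phi'(P_s^T\mathbf 1_v)$, since $H^T$ only reverses the order of the layers. Cauchy–Schwarz in (5) proves the first bound.

*Step 3: anchored outputs.* Suppose that $2D(c)\preceq G$. Put $\alpha=\sum_{e=(i,j)}w_e\sqrt{c_e}(\mathbf 1_i+\mathbf 1_j)$. For every $\xi$ we have $(\alpha^T\xi)^2\le2\xi^TD(c)\xi\le\xi^TG\xi$, so $\alpha^TG^{-1}\alpha\le1$.

Let $\tilde\alpha$ equal $K^{-1/2}\alpha$ in every layer. Then $\Phi(q)\le\tilde\alpha^Tq$ for $q\ge0$. The vectors with identical layers are preserved by $M$, and both $H$ and $H^T$ act on them as $G$. Therefore $P_s^T\tilde\alpha=P_s\tilde\alpha$, and
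$$\int_0^\infty\sum_v\mu_v\Phi(P_s\mathbf 1_v)^2ds\le\int_0^\infty\tilde\alpha^TP_sMP_s\tilde\alpha\,ds=\tfrac12\alpha^TG^{-1}\alpha\le\tfrac12 .$$
Using this for the first factor in (5) proves the second bound. ∎

**Theorem 3.** Under (4), $\|N^\omega(c,c')\|\le C\ln n$. If also $2D(c)\preceq G$, then $\|N^\omega(c,c')\|\le C\sqrt{\ln n}$.

*Proof.* By monotone convergence we may assume that $\omega>0$. Suppose first that all links involved have $r_e\in[R,n^6R]$. Take $\delta=R/n$ and $K=n^9$.

Let $\psi(t)$ equal $\psi_k(\lambda)$ on $[k\delta,(k+1)\delta)$ for $k<K$, and zero for $t\ge K\delta$. Both $\psi$ and $\mathrm e^{-\lambda t}$ have integral $1/\lambda$, and $\psi(t)\ge\mathrm e^{-\lambda t}/(1+\delta\lambda)$ for $t<K\delta$. Their $L^1$ distance $\varepsilon(\lambda)$ therefore satisfies
$$\varepsilon(\lambda)=2\int_0^\infty\big(\mathrm e^{-\lambda t}-\psi(t)\big)_+dt\le2\delta+\frac{2\mathrm e^{-K\delta\lambda}}\lambda\le2\delta+\frac1{K\delta\lambda^2}.$$
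Expanding in eigenvectors gives $N^\omega(c,c')_{ef}\le\widehat N_{ef}+\sqrt{\eta_e\eta'_f}$, where by Lemma 1
$$\eta_e:=c_e\sum_p\varepsilon(\lambda_p)(u_p^Tb_e)^2\le c_e\Big(4\delta+\frac{nr_e^2}{K\delta}\Big)\le\frac{5c_er_e}n,$$
and similarly for $\eta'$. The error matrix has norm at most $5$, so Lemma 2 proves this case.

In general, group the links into bands $n^{3p}\le r_e<n^{3p+3}$. The case just treated bounds each block between equal or adjacent bands. By Lemma 1, all remaining entries together have norm at most $\sqrt2$. ∎

**Remark 1.** For positive weights, take $\omega=0$ and $c=c'=a$, and move the absolute value outside the integral. The result is the absolute transfer-current matrix, whose norm is at most $2\ln n$ by [8]. Time-varying delays require the absolute value inside. The smaller bound for anchored outputs is essential below.

### B. Analysis based on the multi-scale signed Laplacian

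The next lemma is a small-gain argument in the spirit of Khammash and Pearson [11]. A link with a finite delay bound is allowed to discount the distant past.

**Lemma 3.** Let Assumption 1 hold and let $\eta\in(0,2]$. Assign each link a rate $\omega_e\ge0$ such that $\omega_e=0$ or $\omega_eh_e\le\eta$. Define
$$N_{ef}=\int_0^\infty|\beta_e^T\mathrm e^{-tL}\beta_f|\,dt,\qquad\widetilde N_{ef}=\int_0^\infty\mathrm e^{-\omega_et}|\beta_e^T\mathrm e^{-tL}\beta_f|\,dt .$$
If $Q=\widetilde N(4I+\eta N)$ has spectral radius less than one, then the network is consensusable.

*Proof.* Put $y_e=\beta_e^Tx$. Let $d_e(t)=y_e(t)-y_e(t-\tau_e(t))$ if $a_e>0$, and $d_e(t)=y_e(t-\tau_e(t))$ if $a_e<0$. Then
$$\dot x=-Lx+\sum_f\beta_fd_f=\sum_f\beta_fd_f-\sum_{a_f>0}\beta_fy_f. \tag{6}$$
Let $\bar d,\bar y$ be the entrywise suprema of $|d|,|y|$ on $[0,t_1]$. Below, $O(1)$ denotes terms bounded independently of $t_1$. Variation of constants gives $\bar y\le N\bar d+O(1)$. If $\omega_e=0$, it follows that $\bar d_e\le2(\widetilde N\bar d)_e+O(1)$.

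If $\omega=\omega_e>0$, then $h_e<\infty$ and $a_e>0$. Write $x=\xi+\zeta$, where $\xi(0)=0$ and
$$\dot\xi=-(L+\omega I)\xi+\sum_f\beta_fd_f,\qquad\dot\zeta=-(L+\omega I)\zeta+\omega x .$$
On $[0,t_1]$ we have $|\beta_e^T\xi|\le(\widetilde N\bar d)_e$. Differentiating the second equation and using the last form of (6) gives
$$|\beta_e^T\dot\zeta|\le\omega\big(\widetilde N(\bar d+\bar y)\big)_e+O(1).$$
For $h_e\le t\le t_1$, therefore,
$$|d_e(t)|\le2(\widetilde N\bar d)_e+\eta\big(\widetilde N(\bar d+\bar y)\big)_e+O(1).$$
The fixed interval $[0,h_e]$ contributes $O(1)$.

Altogether $\bar d\le Q\bar d+O(1)$. Since $(I-Q)^{-1}\ge0$, the signals $d$ and $y$ are bounded. Now repeat the estimates with upper limits as $t\to\infty$. The $O(1)$ terms disappear, because the kernels are integrable, the initial responses decay, and $t-\tau_e(t)\to\infty$. Thus $\limsup|d|\le Q\limsup|d|$, so $d\to0$. Average consensus follows from (6). ∎

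We can now prove the main result.

**Theorem 4.** There is a universal constant $C_0$ such that every network satisfying Assumption 1 and
$$\kappa^*\ge C_0\ln n\cdot\min\{\nu,\ln n\}$$
is consensusable.

*Proof.* Let $\kappa$ be the right side, with $C_0\ge1$ to be chosen. Since $L_{<T}\preceq L$, the hypothesis gives
$$L_{\ge T}\preceq\frac1\kappa\Big(\frac1{\kappa T}I+L\Big)\quad\text{for all }T. \tag{7}$$
Taking $T=\infty$ bounds the negative-weight links, so $L_{\mathcal E}\preceq2L$. From now on $r_e=b_e^TL^\dagger b_e$. By Lemma 1, $\sum_e|a_e|r_e\le2n$.

*Step 1: bands and classes.* Put $\Theta=n^3\kappa^2$ and group the links into bands $R\le r_e<\Theta R$, with $R=\Theta^p$ and $p\in\mathbb Z$. We divide each band into classes $\mathcal C$, each with a rate $\omega$, such that
$$L_{\mathcal C}\preceq\frac2\kappa(\omega I+L), \tag{8}$$
and either $\omega=0$ or $\omega h_e\le2/\kappa$ on $\mathcal C$. Put $T_-=R/(n\kappa^2)$ and $T_+=2n^2\Theta R$.

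Case 1: the links with $h_e\le T_-$ form one class. Here $\|L_{\mathcal C}\|\le2\sum_{\mathcal C}|a_e|\le4n/R$, so we take $\omega=2n\kappa/R$.

Case 2: the links with $T_-<h_e<T_+$ are grouped by $k=\lfloor\log_2h_e\rfloor$. We take $\omega=2^{-k}/\kappa$ and use (7) with $T=2^k$.

Case 3: the links with $h_e\ge T_+$ form one class, with $\omega=0$. To verify (8), let $B$ have columns $\beta_e$, $e\in\mathcal C$, and put $\omega'=1/(\kappa T_+)$. By (7), Lemma 1 and the inequality $1/\lambda\le1/(\lambda+\omega')+\omega'/\lambda^2$,
$$\|B^TL^\dagger B\|\le\frac1\kappa+\omega'\sum_{e\in\mathcal C}|a_e|\,nr_e^2\le\frac2\kappa .$$

Since $T_+/T_-=2n^6\kappa^4$, the largest number $m$ of classes in a band is at most $C\min\{\nu,\ln(n\kappa)\}$. Put $\Gamma=m/\kappa$ and $\epsilon=\Gamma\ln n$. Then
$$\frac1\kappa\le\Gamma\le\epsilon\le\frac{C(3+\ln C_0)}{C_0}. \tag{9}$$
Take $C_0$ large enough that $\epsilon\le1$.

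*Step 2: scaling.* Apply Theorem 2 with $F=L$ to every class. The two parts of a class satisfy
$$L_{\mathcal B}\preceq\frac8\kappa L,\qquad D_{\mathcal A}\preceq\frac{16}\kappa(\omega I+L).$$
Let $\Sigma$ be diagonal, with $\Sigma_e=\sqrt\Gamma$ on bypassed links and $\Sigma_e=1$ on anchored links. The weights $c'_f=|a_f|/\Sigma_f^2$, restricted to any one band, satisfy
$$L(c')\preceq\frac{8m}{\kappa\Gamma}L+2L=10L .$$

*Step 3: loop gain.* Give each link the rate of its class, and take $N,\widetilde N$ from Lemma 3. Consider the columns of $\Sigma\widetilde N\Sigma^{-1}$ in one band. Theorem 3, after rescaling the weights, gives two bounds:

- the rows in the bypassed part of one class have norm at most $C\sqrt{\Gamma/\kappa}\,\ln n$;
- the rows in the anchored part of one class have norm at most $C\sqrt{(\ln n)/\kappa}$.

Summing squares over at most $m$ classes, each block between two bands has squared norm at most $C(\epsilon^2+\epsilon)$.

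Since $\widetilde N\le N$, Lemma 1 bounds the unscaled entries between distinct nonadjacent bands by $2\sqrt{2n^3/\Theta}\le3/\kappa$ in norm. After scaling, they contribute at most $3/(\kappa\sqrt\Gamma)\le3\sqrt\epsilon$. Hence
$$\|\Sigma\widetilde N\Sigma^{-1}\|\le C\sqrt\epsilon .$$
The same band argument, with $\omega=0$ and row weights $\Sigma_e^2|a_e|\le|a_e|$, gives $\|\Sigma N\Sigma^{-1}\|\le C\ln n$.

With $\eta=2/\kappa$ and $\kappa\ge\ln n$, we obtain $\|\Sigma Q\Sigma^{-1}\|\le C\sqrt\epsilon$. By (9), this is less than one for a sufficiently large universal $C_0$. Lemma 3 completes the proof. ∎

**Remark 2.** The constant $C_0$ is large and has not been optimized. For a given network, Lemma 3 can be checked directly. When all links share one small bound, the classical criteria can be better. Theorem 4 guarantees that the margin is decisive up to logarithmic factors for every pattern of bounds.

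### C. Switching topologies

A fixed topology is essential for a polylogarithmic factor. Consider
$$\dot x(t)=-F(t)x(t)-\sum_es_e(t)b_eb_e^Tx(t-\tau_e(t)), \tag{10}$$
where $e$ runs over all pairs of nodes and the delays are admissible with $h_e=\infty$. Here $F(t)$ is a Laplacian with nonnegative weights whose second eigenvalue is at least a fixed $\lambda>0$. All weights are bounded and measurable. A pair may carry both an undelayed and a delayed link.

**Theorem 5.** If $F(t)-\kappa L(|s(t)|)\succeq0$ for all $t$ and some $\kappa>n-1$, then (10) reaches average consensus. For every $\kappa\in(0,n-1)$, some system (10) satisfying this inequality has an unbounded solution.

*Proof.* Subtract the mean from $x$. We use sums of the largest coordinates, as in [12]. Let
$$V(x)=\max_{\emptyset\ne\mathcal U\subsetneq\mathcal V}\frac{2\,\mathbf 1_{\mathcal U}^Tx}{|\mathcal U|(n-|\mathcal U|)} .$$
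Singletons and their complements give $|x_i-x_j|\le(n-1)V$.

Let $\mathcal U$ be a maximizer of size $k$, with $i\in\mathcal U$ and $j\notin\mathcal U$. Comparison with $\mathcal U\setminus\{i\}$ and $\mathcal U\cup\{j\}$ gives $x_i\ge(n-2k+1)V/2$ and $x_j\le(n-2k-1)V/2$. Thus $x_i-x_j\ge V$ across the cut.

Put $\varrho=(n-1)/\kappa$ and $\bar V(t)=\max_eV(x(t-\tau_e(t)))$. Testing the matrix inequality on $\mathbf 1_{\mathcal U}$ gives, for almost every $t$,
$$\dot V\le-\frac{2\,\mathbf 1_{\mathcal U}^TF(t)\mathbf 1_{\mathcal U}}{k(n-k)}\,(V-\varrho\bar V).$$
The fraction is at least $2\lambda/n$. If $\varrho<1$, then $V$ never exceeds its supremum over the history, and $\limsup V\le\varrho\limsup V$. Hence $V\to0$.

Now let $\varrho>1$ and fix $\varrho'\in(1,\varrho)$. Suppose that every ordered difference $x_i-x_j$, $i\ne j$, took the value $R>0$ during the preceding stage. The initial history can be chosen in this way.

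Give the links of a Hamiltonian path $v_1,\dots,v_n$ undelayed weight $1$ and delayed weight $1/\kappa$. Let each delay point to a moment of the preceding stage at which $x_{v_{k+1}}-x_{v_k}=R$. Then $x_{v_k}-x_{v_{k+1}}\to R/\kappa$, so $x_{v_1}-x_{v_n}$ eventually exceeds $\varrho'R$. Do this for every ordered pair of endpoints, spending at least unit time on each. By continuity, every ordered difference takes the value $\varrho'R$ in this stage. Repeating the stages gives admissible delays and an unbounded solution. ∎

## V. Examples

### A. An anchored bridge

Join two complete graphs on $n/2$ nodes by one link with bound $h\ge1$. All weights are one, and the other links are undelayed. The test of [1] requires $h<\pi/n$, since a bridge cannot be antagonistic.

Inverting the Laplacians of the two complete graphs shows that $\widehat L_\kappa(h)\succeq0$ holds if $2\kappa^2h+2\kappa\le n$, and only if $2\kappa^2h\le n$. For large $n$, Theorem 4 therefore permits time-varying delays of order $n/\ln^2n$. Theorem 1 shows that bounds above a constant multiple of $n$ are not tolerated.

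### B. A ring destabilized by sampling

Take a ring with undelayed unit links and Laplacian $F$. For each $i$, add a link between $i-1$ and $i+1$ with weight $\epsilon=1/\ln n$ and no delay bound. Let $B$ have columns $\sqrt\epsilon\,(\mathbf 1_{i+1}-\mathbf 1_{i-1})$. Then $BB^T=\epsilon F(4I-F)\preceq4\epsilon F$, so $\kappa^*\ge\frac14\ln n$ and $\nu=2$. For large $n$, every choice of constant delays gives average consensus by [1, Corollary 3].

**Theorem 6.** For all sufficiently large $n$, this network has an unbounded solution under some periodic sample-and-hold schedule on the added links.

*Proof.* Put $U(t)=B^TF^\dagger\mathrm e^{-tF}B$. All factors are circulant, so
$$U(t)=\epsilon(4I-F)\big(\mathrm e^{-tF}-\tfrac1n\mathbf 1\mathbf 1^T\big).$$
For times $t_1<\dots<t_n$, define the symmetric matrix $W_{ij}=U(|t_i-t_j|)_{ij}$.

*Step 1: choice of times.* Let the increments $t_{i+1}-t_i$ be independent positive stable variables with Laplace transform $\mathrm e^{-\sqrt\lambda}$. The kernel of $(4I-F)\mathrm e^{-tF}$ is the periodization of the corresponding nonnegative kernel on $\mathbb Z$. The Fourier formula for the latter gives $\mathbb EW_{ij}\ge\epsilon g_{|i-j|}-4\epsilon/n$, where
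$$g_m=\frac4\pi\int_0^\pi\cos^2(\xi/2)\,\mathrm e^{-2m\sin(\xi/2)}\cos(m\xi)\,d\xi .$$
By dominated convergence, $mg_m\to\frac4\pi\int_0^\infty\mathrm e^{-u}\cos u\,du=2/\pi$. Hence $\mathbb E[\mathbf 1^TW\mathbf 1]/n\ge4/\pi-o(1)$. For large $n$ we can fix times with $\lambda_{\max}(W)>1$.

*Step 2: one sweep.* Let $p$ be the vector of held samples of $B^Tx$, so that $\dot x=-Fx-Bp$. Take $x\perp\mathbf 1$ and put $z=x+F^\dagger Bp$. Between samples, $\dot z=-Fz$. When $p_j$ jumps by $J_j$, the vector $z$ jumps by $F^\dagger B\mathbf 1_jJ_j$.

Start from $z=0$ and sample link $i$ at time $t_i$. Since $B^Tx=B^Tz-U(0)p$, the jumps satisfy $EJ=-Ap$. Here $p$ is the initial held vector, $A=I+U(0)\succ0$, and $E$ is $I$ plus the strictly lower triangular part of $U(0)-W$. The sweep acts on $p$ as $S_+=I-E^{-1}A$. The time-reversed sweep acts as $S_-=I-E^{-T}A$, which is the adjoint of $S_+$ in the inner product defined by $A$.

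Since $E+E^T=A+I-W$, the usual energy identity for Gauss–Seidel iterations gives
$$\|S_+p\|_A^2-\|p\|_A^2=J^T(A-E-E^T)J=J^T(W-I)J .$$
The map $p\mapsto J$ is invertible, so $S_-S_+$ has spectral radius $\|S_+\|_A^2>1$.

*Step 3: a periodic schedule.* Let one period consist of a pause, a sweep, a pause, the reversed sweep and a pause. As the pauses lengthen, each acts in the limit as $(z,p)\mapsto(0,p)$. The period map therefore has spectral radius greater than one for sufficiently long finite pauses. Every initial pair $(z,p)$ arises from a continuous history, because the last samples before time zero occur at distinct negative times. Hence some solution is unbounded. ∎

Thus the order $\ln n$ in Theorem 4 is optimal for bounded $\nu$, and the test of [1] does not carry over to time-varying delays without a growing penalty on the antagonistic weights.

## VI. Conclusion

On fixed undirected networks satisfying Assumption 1, finitely many signed Laplacians decide consensusability under arbitrary link-wise bounds on time-varying delays, up to a factor $O(\ln^2n)$ in the margin. Bypassing and anchoring are the two mechanisms that make slow links tolerable. The factor is $\Theta(\ln n)$ when the number of delay scales is bounded. With unboundedly many scales, its exact order between $\ln n$ and $\ln^2n$ is not settled here. Directed networks and direction-dependent delays are not covered.
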